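# On the Minimum Achievable Average Age of Information: Sharp Bounds for Fixed Preemption Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age of Information (AoI) measures the freshness of the data held by a monitor. Champati, Avula, Oechtering and Gross showed that preempting service at a fixed threshold minimizes the average peak AoI (PAoI), and left the average AoI open. We determine exactly how much fixed thresholds can lose for this metric. We assume a generate-at-will source, one server with i.i.d. positive service times, instantaneous feedback, and cost-free preemptions that discard the work done. For every service-time distribution, the infimum of the average AoI over fixed thresholds is at most $\kappa$ times the infimum over all causal policies. Here $1.152<\kappa<1.16$, and we construct a distribution that gives equality. We also show that the minimum average AoI lies between $\gamma=0.739\ldots$ times the minimum average PAoI and the minimum average PAoI itself. Hence a PAoI-optimal threshold is within a factor $1/\gamma=1.352\ldots$ of optimal for the average AoI. None of these constants can be improved.

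## I. Introduction

Monitoring and control applications act on the last status update they have received, so their performance depends on how old that update is. AoI, the time since the freshest received update was generated, is the standard measure of this [1]. It is usually summarized by its time average or by the average of its peaks.

For a source that generates updates at will and a server that cannot be interrupted, the minimum average AoI was found in [2]. If the server can be interrupted, the scheduler must also decide when to abandon a slow update. Champati et al. [3] proved that a single fixed threshold is then optimal for the average PAoI. They obtained the minimum average PAoI from it and recorded the average AoI as an open problem.

For the average AoI, the best threshold can depend on the current age [6]–[8]. Li, İnce and Uysal [7], [8] derived optimality equations for this problem and solved them numerically. They observed that age-dependent thresholds gain little on average in their examples. We ask whether this is a general fact: *over all service-time distributions, how far can a fixed threshold be from the minimum achievable average AoI?*

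We answer this question exactly, for i.i.d. service times, instantaneous feedback, and cost-free preemptions that discard the work done. No density or moment condition is needed.

- Theorem 1 strengthens the main theorem of [3]. A threshold that is optimal for the average PAoI is at the same time within a factor $1/\gamma=1.352\ldots$ of optimal for the average AoI. This factor is sharp.
- Theorem 2 shows that tuning the threshold for the average AoI lowers the factor to a sharp constant $\kappa<1.16$. Thus a one-dimensional minimization determines the minimum average AoI to within 16%, for every distribution.

Our lower bounds on the AoI also hold when updates arrive exogenously and are queued.

The proof of Theorem 2 has two steps. First, we construct a distribution under which all fixed thresholds perform equally well, and prove a comparison principle that makes it extremal. Second, we show that one explicit function satisfies the Bellman inequality for all suitably scaled distributions at once.

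Section II states the problem and Section III gives auxiliary results. Section IV contains the main theorems, and Section V gives a condition for exact optimality. Sections VI–VIII present related work, numerical values and conclusions. The proofs are in the Appendix.

## II. System Model and Problem Statement

A source sends updates to a monitor through one server. The service times $X_1,X_2,\ldots$ of successive attempts are i.i.d. copies of a random variable $X\in(0,\infty)$. Its distribution function is $F$, we put $\bar F=1-F$, and $x_{\min}$ is the minimum of its support.

Let $\mathcal G_n=\sigma(U,X_1,\ldots,X_{n-1})$, where $U$ is independent of the service times and carries any other randomness. A *causal policy* $s$ chooses three $\mathcal G_n$-measurable quantities for attempt $n$:

- a start time $B_n\in[0,\infty)$;
- the generation time $S_n\le B_n$ of the update served;
- a threshold $\theta_n\in(0,\infty]$.

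The attempt lasts $T_n=\min(X_n,\theta_n)$. If $X_n\le\theta_n$, the update is received at time $D_n=B_n+X_n$. Otherwise it is preempted, the work done is lost, and $D_n=\infty$. We require $B_{n+1}\ge B_n+T_n$ and $B_n\to\infty$ almost surely.

This class allows idling, randomization, queueing, dropping, and any arrival process independent of the service times. It does not allow a preempted service to be resumed. A policy is *work-conserving* if $B_1=0$, $B_{n+1}=B_n+T_n$ and $S_n=B_n$. The *fixed-threshold policy* $s_\theta$ is the work-conserving policy with $\theta_n=\theta$ for all $n$.

Fix an initial age $y_0\ge x_{\min}$. The AoI is
$$\Delta(t)=t-\max\big(\{S_n:D_n\le t\}\cup\{-y_0\}\big).$$
It never falls below $x_{\min}$. Let $A_k$ be its value just before its $k$th drop, with $A_k=\infty$ if there is no such drop. The average AoI and the average PAoI are
$$\bar\Delta(s)=\limsup_{u\to\infty}\frac1u\,\mathbb E\int_0^u\Delta(t)\,dt,\qquad \zeta(s)=\limsup_{K\to\infty}\frac1K\,\mathbb E\sum_{k=1}^KA_k .$$
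We compare
$$\Delta^*=\inf_s\bar\Delta(s),\qquad \Delta^\dagger=\inf_\theta\bar\Delta(s_\theta),\qquad \zeta^*=\inf_s\zeta(s).$$
Infima over $\theta$ range over finite $\theta$ with $F(\theta)>0$. Including the zero-wait policy $\theta=\infty$ would not change them. As in [3], we call these infima minima even when they are not attained.

## III. Threshold Policies and Auxiliary Results

Define
$$m(\theta)=\int_0^\theta\bar F(t)\,dt,\qquad m_2(\theta)=\int_0^\theta t\bar F(t)\,dt,\qquad x(\theta)=\mathbb E[X\mid X\le\theta].$$
Thus $m$ is the mean of $\min(X,\theta)$, and $m_2$ is half its second moment. When $\theta$ is fixed we omit it and write $p=F(\theta)$ and $q=1-p$. Note that $m=px+q\theta$.

The first lemma collects results of [3] and [5] in the form needed for our policy class.

**Lemma 1.** *For finite $\theta$ with $p>0$,*
$$\zeta(s_\theta)=\frac mp+x,\qquad \bar\Delta(s_\theta)=\frac mp+\frac{m_2}{m}.\tag{1}$$
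*Moreover, $\zeta^*=\inf_\theta\zeta(s_\theta)$.*

*Proof.* See Appendix A. ∎

Let $\rho\ge0$. Let $h$ be a nondecreasing $C^1$ function on $[0,\infty)$ with $h(0)=0$ and bounded derivative. Put
$$M(u)=\int_0^u(\Delta(t)-\rho)\,dt+h(\Delta(u)),\qquad g(y)=y-\rho+h'(y).$$
Between receptions, $M$ has derivative $g(\Delta)$. Hence an attempt with a fresh update and threshold $\theta$, started at age $y$, changes $M$ on average by
$$G(y,\theta)=\int_0^\theta\bar F(t)\,g(y+t)\,dt-\mathbb E[h(y+X)-h(X);\,X\le\theta].\tag{2}$$

**Lemma 2.**

*(a) If $G(y,\theta)\ge0$ for all $y\ge x_{\min}$ and all finite $\theta>0$, then $\Delta^*\ge\rho$.*

*(b) Suppose $\sup_t\mathbb E[X-t\mid X>t]<\infty$, and let $\xi\ge0$. If a work-conserving policy $s$ satisfies $G(\Delta(B_n),\theta_n)\le\xi\,m(\theta_n)$ for all $n$, then $\bar\Delta(s)\le\rho+\xi$.*

*Proof.* See Appendix B. ∎

Both main theorems use the following family of functions $h$. Given $L\in[\frac12,1)$ and $\tau>0$, set
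$$c=1-L,\qquad \epsilon=ce^{-\tau},\qquad \rho=1-\epsilon,$$
$$d(y)=\int_0^\tau(t-y)^+\,\epsilon e^t\,dt,\qquad h(y)=Ly+d(0)-d(y).\tag{3}$$
The function $d$ is convex and nonincreasing. It equals $c(\tau-1-y)+\epsilon e^y$ on $[0,\tau]$ and vanishes beyond $\tau$. Direct calculation gives $L\le h'\le1$, $g=h$ on $[0,\tau]$, and $g'\ge L$. In particular, $g(y)\ge Ly$. Substituting in (2),
$$G(y,\theta)=(y-\rho+L)m+m_2-Lyp-\mathbb E[d(X);X\le\theta]+d(y)-q\,d(y+\theta).\tag{4}$$

The next lemma removes the age $y$ from (4). For $0\le z<1$, let
$$\psi(z)=z+(1-z)\ln(1-z)=\sum_{n\ge2}\frac{z^n}{n(n-1)}.$$

**Lemma 3.** *Let $0<p\le1$, $q=1-p$, $Lp\le v\le 2p/(2+p)$, and $w=v-Lp$. For all $y\ge0$,*
$$yw+d(y)-q\,d(y+v)\ \ge\ \tau w-c\,\psi(w/c).$$

*Proof.* See Appendix C. ∎

**Definition 1.** The *two-mode policy* $\sigma_\delta$ is work-conserving. It uses threshold $\delta$ for attempts that start at an age below $\tau$, and threshold $\infty$ for all others.

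**Lemma 4.** *Let $F$, possibly depending on $\delta$, have mean $L$ and bounded mean residual life. Suppose that, as $\delta\downarrow0$,*
$$F(\delta)=\delta+O(\delta^2),\qquad m_2(\infty)-(\rho-L)L-\mathbb E\,d(X)=O(\delta).\tag{5}$$
*Then $\bar\Delta(\sigma_\delta)\le\rho+O(\delta)$.*

*Proof.* We have $m(\delta)=\delta+O(\delta^2)$. For $y<\tau$ we have $g(y)=h(y)$, and both functions are Lipschitz. So (2) gives, uniformly in $y<\tau$,
$$G(y,\delta)=h(y)\big(m(\delta)-F(\delta)\big)+O(\delta^2)=O(\delta^2).$$
For $y\ge\tau$, (4) shows that $G(y,\infty)$ is the second expression in (5). Now apply Lemma 2(b). ∎

## IV. Minimum Achievable Average AoI

We first relate the two metrics. Let $\tau_1=0.650\ldots$ be the root in $(\frac12,1)$ of
$$(\sqrt e-\tfrac12)e^{-\tau}=\tfrac54-\tau,\tag{6}$$
and let $\gamma=1-\frac12e^{-\tau_1}=0.739\ldots$

**Theorem 1.** *In the model of Section II, every service-time distribution satisfies*
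$$\gamma\,\zeta^*\le\Delta^*\le\Delta^\dagger\le\zeta^*.$$
*If $\theta^\dagger$ minimizes $\zeta(s_\theta)$, then*
$$\zeta(s_{\theta^\dagger})=\zeta^*\qquad\text{and}\qquad\bar\Delta(s_{\theta^\dagger})\le\Delta^*/\gamma .$$
*Such a minimizer exists unless the infimum is approached as $\theta\downarrow0$. Neither occurrence of $\gamma$ can be replaced by a larger constant, and $\Delta^*=\zeta^*$ for exponential service times.*

*Proof.* The upper bound follows by integrating the optimality condition for $\theta^\dagger$. For the lower bound we apply Lemma 2(a) with $L=\frac12$ and $\tau=\tau_1$. Two-point distributions show sharpness. The details are in Appendix D. ∎

To find the worst case for $\Delta^\dagger/\Delta^*$, we construct a distribution under which all thresholds are equally good. Consider the equations
$$a(v)=\int_0^v\Big(1-\frac tv\Big)\frac{dt}{1-P(t)},\qquad \Theta(v)=\int_0^v\frac{dt}{1-P(t)},\tag{7}$$
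where $a(0)=0$ and $P(v)=v/(1-a(v))$.

**Lemma 5.** *Equations (7) have a unique continuous solution with $v+a(v)<1$ on a maximal interval $[0,L)$. The function $P$ is increasing and convex, with $P(L-)=1$ and $P(v)\ge v/(1-v/2)$. Further, $F^\circ=P\circ\Theta^{-1}$ is a distribution function on $(0,\infty)$ with the following properties.*

*(a) Its truncated mean is $m^\circ=\Theta^{-1}$, its mean is $L$, and $m_2^\circ(\infty)=L(1-L)$.*

*(b) Under $F^\circ$, $\bar\Delta(s_\theta)=1$ for every $\theta>0$.*

*(c) Its hazard rate is increasing and at least $1$. Also $F^\circ(t)\le t$, and $F^\circ(t)=t+O(t^2)$ as $t\downarrow0$.*

Let $\mu=P^{-1}$, with $\mu(1)=L$. For any distribution $F$, put
$$R(t)=m(t)^2-F(t)\big(m(t)-m_2(t)\big).$$
By (1), $\Delta^\dagger\ge1$ if and only if $R\ge0$ everywhere.

**Lemma 6.** *Let $F(t_0)<1$. If $R\ge0$ on $(0,t_0]$, then $m\ge m^\circ$ there. If $R\le0$ on $(0,t_0]$, then $m\le m^\circ$ there. If $R\ge0$ everywhere, then for all $t$,*
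$$m(t)\ge m^\circ(t)\qquad\text{and}\qquad m(t)\ge\mu(F(t)).$$

With $L$ from Lemma 5, define $\tau$ and $\kappa$ by
$$\int_0^\tau\big(t-m^\circ(t)\big)e^t\,dt=L,\qquad \kappa=\frac1{1-(1-L)e^{-\tau}}.\tag{8}$$
Thus $\kappa=1/\rho$ in the notation of (3).

**Lemma 7.** *These constants satisfy $0.57<L<0.58$ and $1.14<\tau<1.155$. Consequently,*
$$0.132<\epsilon<0.1376,\qquad 1.152<\kappa<1.16,\qquad \eta:=2\rho-L-\tau>0 .$$

Lemmas 5–7 are proved in Appendix E. We now state the main result.

**Theorem 2.** *In the model of Section II, every service-time distribution satisfies*
$$\frac{\Delta^\dagger}{\kappa}\le\Delta^*\le\Delta^\dagger,\qquad\text{where}\qquad \Delta^\dagger=\inf_\theta\left\{\frac{m(\theta)}{F(\theta)}+\frac{m_2(\theta)}{m(\theta)}\right\}.$$
*The lower bound is an equality for $F^\circ$. For this distribution $\Delta^\dagger=1$ and $\Delta^*=\lim_{\delta\downarrow0}\bar\Delta(\sigma_\delta)=1/\kappa$.*

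*Proof.* We scale time so that $\Delta^\dagger=1$. Lemmas 3 and 6 then reduce the inequality $G\ge0$ to an explicit inequality in two variables. Lemma 4 gives equality for $F^\circ$. The details are in Appendix F. ∎

The policies of Arafa, Yates and Poor [5] add an idle period after each reception to a fixed threshold. They cannot close the gap.

**Corollary 1.** *Consider policies that use a fixed threshold and, after each reception, idle for a bounded measurable function of the current age. The infimum of their average AoI is at most $\kappa\Delta^*$ for every distribution. It exceeds $1.12\,\Delta^*$ for $F^\circ$.*

*Proof.* See Appendix G. ∎

## V. When Is a Fixed Threshold Exactly Optimal?

For thresholds that preempt with positive probability, we can decide when there is no loss at all.

**Theorem 3.** *Let $0<F(\theta)<1$, $\ell=m(\theta)/F(\theta)$ and $a=m_2(\theta)/m(\theta)$. Then $\bar\Delta(s_\theta)=\Delta^*$ if and only if, for all $t>0$,*
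$$m(t)\ge\ell F(t)\qquad\text{and}\qquad x_{\min}\big(m(t)-\ell F(t)\big)+m_2(t)\ge a\,m(t).$$

*Proof.* See Appendix H. ∎

If $x_{\min}=0$, the second condition fails for small $t$, so no such threshold is optimal.

**Case Study.** As in [3], let $X=t_1$ with probability $p\in(0,1)$, and $X=t_2>t_1$ otherwise. Take $\theta=t_1$, so that $\ell=t_1/p$ and $a=t_1/2$. The conditions of Theorem 3 reduce to $\mathbb E X\ge t_1/p$. Hence $s_{t_1}$ minimizes the average AoI exactly when $t_2\ge t_1(1+1/p)$, and in that case $\Delta^*=t_1/p+t_1/2$.

## VI. Related Work

The optimality of fixed thresholds for the average PAoI is due to [3], and was extended to request delays in [4]. Luby, Sinclair and Zuckerman [9] had earlier proved the corresponding result for the expected running time of a restarted algorithm. Our proof of Lemma 1 adapts their ratio argument.

For the average AoI, Arafa, Yates and Poor [5] found the best waiting rule for a given fixed threshold. The second formula in (1) is a rearrangement of their equation (29). Banerjee and Ulukus [6] treated all causal policies in slotted time. They introduced a double-threshold policy, which preempts in every slot until the age reaches a given level, and proved it optimal under conditions on the service times. Our two-mode policy is a continuous-time version of their idea.

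The closest works are those of Li, İnce and Uysal [7], [8]. For service times with a density and finite mean, [8] shows that a solution of certain optimality equations yields an optimal policy, under regularity conditions. It also shows that constant thresholds are optimal for exponential service. Those works allow action costs, and [8] allows nonlinear age costs; we treat neither. Our function $G$ corresponds to the residual of their busy-phase equation without action costs, and Lemma 2 is a standard verification argument.

Those equations must be solved separately for each distribution. The contribution here is a comparison with the optimum that holds for all distributions and has exact constants. We are not aware of an earlier result of this kind. For preemption rules under random arrivals, see [8], [10], [11].

## VII. Numerical Analysis

Numerical integration of (7) gives
$$L\approx0.5755,\qquad \tau\approx1.149,\qquad \kappa\approx1.155 .$$
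At $t=0.5,\ 0.75,\ 1,\ 1.25$, the values of $F^\circ(t)$ are approximately $0.485,\ 0.691,\ 0.844,\ 0.936$. The worst case thus resembles a uniform distribution with a light tail added. These approximations are not certified, and no proof uses them. The proofs use only the intervals in Lemma 7.

## VIII. Conclusion

We have found the exact worst-case loss of fixed preemption thresholds for the average AoI. The factor is $1/\gamma$ for a threshold tuned to the PAoI, and $\kappa$ for the best fixed threshold. We have not given a closed form for $\Delta^*$ for each individual distribution. The sharp constants with waiting, with action costs, or with resumable service remain open.

## Appendix

### A. Proof of Lemma 1

Under $s_\theta$, the time $Y$ between receptions is independent of the age at its start, and that age has mean $x$. Conditioning on the first attempt gives
$$\mathbb EY=m/p,\qquad \tfrac12\mathbb EY^2=m_2+q\big(\theta\,\mathbb EY+\tfrac12\mathbb EY^2\big).$$
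Hence $\zeta(s_\theta)=x+m/p$. By the renewal-reward theorem,
$$\bar\Delta(s_\theta)=x+\frac{\mathbb EY^2}{2\,\mathbb EY}=x+\frac{q\theta}p+\frac{m_2}m=\frac mp+\frac{m_2}m .$$

Let $\zeta_0=\inf_\theta\zeta(s_\theta)$. Then $m(\theta)+\mathbb E[X;X\le\theta]\ge\zeta_0F(\theta)$ for all $\theta\in(0,\infty]$.

Take any policy, and let attempt $n_k$ cause the $k$th drop. We may assume that all $n_k$ are almost surely finite. Then
$$A_1\ge\sum_{n\le n_1}T_n,\qquad A_{k+1}\ge X_{n_k}+\sum_{n_k<n\le n_{k+1}}T_n .$$
Let $J_n$ indicate that $n\le n_K$ and that update $n$ is fresher than the one held by the monitor at time $B_n$. It is $\mathcal G_n$-measurable, so
$$\mathbb E\sum_{k\le K+1}A_k\ \ge\ \mathbb E\sum_nJ_n\big(T_n+X_n1_{\{X_n\le\theta_n\}}\big)\ \ge\ \zeta_0\,\mathbb E\sum_nJ_n1_{\{X_n\le\theta_n\}}=\zeta_0K .$$
Thus $\zeta(s)\ge\zeta_0$. ∎

### B. Proof of Lemma 2

(a) The expectation in (2) is nonnegative. Letting $\theta\downarrow0$ therefore shows that $g\ge0$ on $[x_{\min},\infty)$. So $M$ does not decrease while the server idles.

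Fix $u$. If $B_n<u$, the part of attempt $n$ up to time $u$ is an attempt with threshold $\min(\theta_n,u-B_n)$. Serving an older update can only raise the age after reception. Since $h$ is nondecreasing, this part has conditional expected increment at least $G\ge0$.

Hence $\mathbb EM(\min(B_n,u))\ge M(0)\ge0$ for all $n$. Bounded convergence gives $\mathbb EM(u)\ge0$.

Choose $C>0$ with $h(y)\le Cy$, and let $\varphi(u)=\mathbb E\int_0^u\Delta(t)\,dt$. Then $\varphi+C\varphi'\ge\rho u$ almost everywhere. Multiplying by $e^{u/C}$ and integrating gives $\varphi(u)\ge\rho(u-C)$.

(b) Let $N=\min\{n:B_n\ge u\}$, and let $C'$ bound the mean residual life. This bound implies $\mathbb EX^2<\infty$. It also gives
$$\mathbb E[B_N-u]\le C'\sum_n\mathbb P(B_n<u<B_n+T_n)\le C'.$$
The sequence $M(B_n)-\xi B_n$ is a supermartingale. Stop it at $\min(N,n)$, use $h\ge0$, and let $n\to\infty$. This yields
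$$\varphi(u)\le(\rho+\xi)(u+C')+h(y_0).\qquad∎$$

### C. Proof of Lemma 3

Denote the left side by $J(y)$. For $y<\tau-v$,
$$J'(y)=v-p+\epsilon e^y(1-qe^v).$$
This is affine in the quantity $\epsilon e^y$, which lies in $[0,ce^{-v}]$. At $0$ it equals $v-p<0$. The hypothesis gives $p\ge v+v^2/2$, so at $ce^{-v}$ it equals
$$v-Lp-c(1-e^{-v})\le(c-L)v^2/2\le0 .$$
It therefore suffices to consider $y\ge\tau-v$, where $J(y)=yw+d(y)$.

For $y\ge\tau$ this is at least $\tau w$. For $y=\tau-r$ with $r\ge0$, put $z=w/c\in[0,1)$. Then
$$J(y)=\tau w-c\,\big[zr-(r-1+e^{-r})\big].$$
The bracket is largest at $r=-\ln(1-z)$, where it equals $\psi(z)$. ∎

### D. Proof of Theorem 1

**Step 1: upper bound.** Let
$$\Phi(t)=m(t)+\mathbb E[X-\zeta^*;X\le t].$$
By Lemma 1, $\Phi\ge0$, and $\Phi$ vanishes at any minimizer $\theta$. At such a $\theta$, integrate $\Phi(\theta)-\Phi(t)\le0$ over $t\in(0,\theta)$. This gives
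$$m_2+\mathbb E[X^2;X\le\theta]\le\zeta^*px=(m+px)x .$$
Since $\mathbb E[X^2;X\le\theta]\ge px^2$, we get $m_2\le mx$. By (1), $\bar\Delta(s_\theta)\le\zeta^*$.

Now take a minimizing sequence $\theta_j$. If it has a subsequence tending to $0$, then $\Delta^\dagger\le\zeta^*$, because $\bar\Delta(s_\theta)\le\zeta(s_\theta)+\theta/2$.

Otherwise $\zeta^*>0$ and $\Phi(\theta_j)\to0$. The function $\Phi$ is nondecreasing on $[\zeta^*,\infty)$. On $(0,\zeta^*]$ it is right-continuous with only downward jumps, hence lower semicontinuous. So $\Phi$ vanishes at a limit point $\theta>0$ of $\min(\theta_j,\zeta^*)$. Since $m(\theta)>0$, this forces $F(\theta)>0$, and $\theta$ is a minimizer.

**Step 2: lower bound.** The case $\zeta^*=0$ is trivial, so scale time to make $\zeta^*=1$. Use (3) with $L=\frac12$ and $\tau=\tau_1$, so that $\rho=\gamma$. Fix $y\ge0$ and a finite $\theta>0$. If $p=0$, then $G\ge0$ by (2). Otherwise, $\zeta(s_\theta)\ge1$ reads
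$$q\theta\ge p(1-2x).$$

Put
$$\phi(t)=yt+\int_0^tg(r)\,dr-h(y),\qquad \chi(t)=\int_0^tg(y+r)\,dr .$$
Both functions are increasing and convex, and $\chi(0)=0$. By (2) and Jensen's inequality,
$$G=\mathbb E[\phi(X);X\le\theta]+q\chi(\theta)\ge p\phi(x)+q\chi(\theta).$$
For $0<v\le\frac12$, let $\tilde p=v/(1-v)$ and $W(v)=\tilde p\,\phi(v)+(1-\tilde p)\chi(v)$.

If $x>\frac12$, then $G\ge pW(\frac12)$. If $x\le\frac12$, then $\chi(\theta)/\theta\ge\chi(x)/x$, and so
$$G\ge\frac px\big[x\phi(x)+(1-2x)\chi(x)\big]=\frac{p(1-x)}x\,W(x).$$
It remains to show that $W\ge0$.

The quantity $W(v)$ is $G(y,v)$ for a distribution with mass $\tilde p$ at $v$ and no mass below $v$. The pair $(v,\tilde p)$ satisfies the hypotheses of Lemma 3, with $z=w/c=\tilde p(1-2v)$. So (4) and Lemma 3 give
$$\frac{W(v)}{\tilde p}\ge v\,b(v)-\frac{\psi(z)}{2\tilde p},\qquad b(v)=\frac32-\tau-\epsilon-\frac v2-\epsilon\,\frac{e^v-1}v .$$
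Equation (6) says that $b(\frac12)=0$. Since $b'\le-\frac12$, we have $b(v)\ge(1-2v)/4$. On the other hand, $\psi(z)\le z^2/(2(1-z))$, so
$$\frac{\psi(z)}{2\tilde p}\le\frac{v(1-2v)^2}{4(1-2v+2v^2)}\le\frac{v(1-2v)}4 .$$
Thus $W\ge0$, and Lemma 2(a) gives $\Delta^*\ge\gamma$. Together with Step 1, this also proves $\bar\Delta(s_{\theta^\dagger})\le\Delta^*/\gamma$.

**Step 3: sharpness.** Let $X=\delta$ with probability $\delta/(1-2\delta)$. Otherwise let $X$ take the value $\frac12+O(\delta)$ that makes $\mathbb EX=\frac12$. By (1), for small $\delta$ the unique minimizer is $\theta^\dagger=\delta$, with
$$\zeta^*=1-\delta,\qquad \bar\Delta(s_\delta)=1-\tfrac32\delta .$$
Equation (6) is equivalent to $\frac18-\frac12(\gamma-\frac12)-d(\frac12)=0$, so (5) holds. Lemma 4 gives $\Delta^*\le\gamma+O(\delta)$. Letting $\delta\downarrow0$ proves both sharpness claims.

For the exponential distribution with mean $1$, (1) gives $\zeta^*=1$. Taking $h(y)=y$ and $\rho=1$ gives $G=m_2\ge0$. Hence $\Delta^*=1$. ∎

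### E. Proofs of Lemmas 5–7

**Proof of Lemma 5.** The equation for $a$ is a Volterra equation with kernel in $[0,1]$. Its nonlinearity $(1-a)/(1-a-v)$ is locally Lipschitz on $\{v+a<1\}$. The contraction principle gives a unique maximal solution.

From (7), $a$ is increasing and $a(v)\ge v/2$. Hence $P$ is increasing and $P(v)\ge v/(1-v/2)$. Maximality forces $L+a(L-)=1$, that is, $P(L-)=1$.

Differentiation gives $(va)'=\Theta$ and
$$P'=\frac1{1-a}+\frac{\Theta-a}{(1-a)^2},\qquad \Theta(v)-a(v)=v\int_0^1\frac{t\,dt}{1-P(vt)}.\tag{9}$$
So $P'$ is increasing and at least $1$. If $\Theta(L-)$ were finite, $P'$ would be bounded, and the integral defining $\Theta$ would diverge at $L$. Hence $\Theta(L-)=\infty$.

Now $(\Theta^{-1})'=1-F^\circ$. At $t=\Theta(v)$ we therefore have $m^\circ(t)=v$ and $m_2^\circ(t)=va(v)$, and the hazard rate is $P'(v)$. Claims (a) and (b) follow, the latter because $v/P+a=1$.

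Both $P$ and $\Theta$ are $v+O(v^2)$, so $F^\circ(t)=t+O(t^2)$. Wherever $P\ge\Theta$,
$$(1-P)(1+\Theta-2a)\le(1-P)(1+P-2a)\le(1-a)^2 .$$
By (9), this says that $P'\le\Theta'$ there. Since $P(0)=\Theta(0)=0$, we conclude that $P\le\Theta$. Thus $F^\circ(t)\le t$. ∎

**Proof of Lemma 6.** On $[0,m(t_0)]$ define
$$\Theta_F=m^{-1},\qquad P_F=F\circ\Theta_F,\qquad a_F(v)=m_2(\Theta_F(v))/v .$$
A change of variables shows that these satisfy the two integral equations in (7). For $0<v<L$ in this interval,
$$(P_F-P)(1-a)=-\frac{R(\Theta_F(v))}v+P_F\,(a_F-a).$$
On compact subintervals of $[0,L)\cap[0,m(t_0)]$, the functions $1-a$, $1-P$ and $1-P_F$ are bounded away from zero. If $R\ge0$, it follows that
$$(P_F-P)^+(v)\le C\int_0^v(P_F-P)^+(t)\,dt$$
there, for some constant $C$. Gronwall's inequality gives $P_F\le P$. Hence $a_F\le a$ and $\Theta_F\le\Theta$. Since $m^\circ<L$, we get $m\ge m^\circ$ on $(0,t_0]$.

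If $R\le0$, the same argument gives $P_F\ge P$. This forces $m(t_0)<L$, because $F(t_0)<1$. Then $\Theta_F\ge\Theta$, and so $m\le m^\circ$.

Finally, let $R\ge0$ everywhere. The first part gives both claimed inequalities whenever $F(t)<1$. Suppose $F(t)=1$, so that $m(t)=\mathbb EX$. If $\mathbb EX<L$, passing to the limit in $a_F\le a$ gives
$$m_2(t)/m(t)\le a(\mathbb EX)<1-\mathbb EX .$$
This contradicts $R(t)\ge0$. So $m(t)\ge L$, which gives both inequalities. ∎

**Proof of Lemma 7.** We apply Lemma 6 to two test distributions. Each is increasing and below $1$ on the stated interval, and is extended arbitrarily beyond it.

For $F(t)=t-\frac4{25}t^3$ on $[0,1.2]$,
$$R(t)=\frac{4t^4}{25}\Big(\frac{23}{48}-\frac{3t}4+\frac{17t^2}{60}+\frac{t^3}{25}-\frac{11t^4}{500}\Big).$$
The bracket is convex on this interval. At $1.2$ its derivative is negative and its value exceeds $0.01$. So $R\ge0$.

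For $F(t)=t-\frac{t^3}{12}-\frac{t^4}{16}$ on $[0,1.14]$,
$$R(t)=t^6\Big(-\frac{19}{720}+\frac{59t}{2880}+\frac{t^2}{720}-\frac{7t^3}{11520}-\frac{19t^4}{38400}\Big).$$
The first three terms already have a negative sum on this interval. So $R\le0$. We obtain
$$m^\circ(t)\le t-\frac{t^2}2+\frac{t^4}{25}\quad(t\le1.2),\qquad m^\circ(t)\ge t-\frac{t^2}2+\frac{t^4}{48}+\frac{t^5}{80}\quad(t\le1.14).\tag{10}$$

By Lemma 5(a),
$$L(1-L)=\int_0^\infty\big(L-m^\circ(t)\big)\,dt .$$
Truncating this integral at $1.2$ gives
$$L^2+0.2L\le\int_0^{1.2}m^\circ<0.452 .$$
Since $0.58^2+0.2\cdot0.58=0.4524$, we have $L<0.58$.

Next, (10) gives $m^\circ(1)\ge\frac8{15}$ and $\int_0^1m^\circ\ge\frac{163}{480}$. By (9) and $a(v)\ge v/2$, the hazard rate at $t=1$ is $2/(1-a)\ge\frac{30}{11}$. Since the hazard rate is increasing, $L-m^\circ(t)\le\frac{11}{30}(1-F^\circ(t))$ for $t\ge1$. Therefore
$$L^2=\int_0^1m^\circ-\int_1^\infty(L-m^\circ)\ \ge\ \frac{163}{480}-\frac{11}{30}\Big(L-\frac8{15}\Big).$$
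This fails for $L\le0.57$.

The integral in (8) is increasing in $\tau$. By (10), at $1.14$ it is at most
$$\int_0^{1.14}\Big(\frac{t^2}2-\frac{t^4}{48}-\frac{t^5}{80}\Big)e^t\,dt=0.560\ldots<L,$$
and at $1.155$ it is at least
$$\int_0^{1.155}\Big(\frac{t^2}2-\frac{t^4}{25}\Big)e^t\,dt=0.581\ldots>L .$$
This bounds $\tau$, and the bounds on $\epsilon$ and $\kappa$ follow.

Finally, $\eta=2-L-\tau-2(1-L)e^{-\tau}$ decreases in both $L$ and $\tau$ on these ranges. Since $e^{1.155}>3.17$, we get $\eta>0.265-0.84/3.17>0$. ∎

### F. Proof of Theorem 2

The case $\Delta^\dagger=0$ is trivial, so scale time to make $\Delta^\dagger=1$. Then $R\ge0$ everywhere. Use (3) with $L$ from Lemma 5 and $\tau$ from (8).

Fix $y\ge0$ and a finite $\theta>0$. We show that $G(y,\theta)\ge0$. If $p=0$ this follows from (2), so let $p>0$. Put $I=\mathbb E[d(X);X\le\theta]$.

**Step 1: two bounds on $I$.** By Lemmas 6 and 5(c),
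$$\mathbb E(t-X)^+=t-m(t)\le t-m^\circ(t)\le t^2/2 .$$
The first inequality, together with (3) and (8), gives
$$I\le\mathbb E\,d(X)\le\epsilon L .\tag{11}$$

Next we claim that $\mathbb E[(t-X)^+;X\le\theta]\le\int_0^p(t-r)^+dr$. For $t\le p$ the right side is $t^2/2$, so the claim holds. For $t>p$ it follows from $(t-X)^+\le(p-X)^++t-p$. Integrating against $\epsilon e^t$ on $[0,\tau]$ gives
$$I\le\int_0^pd(r)\,dr .\tag{12}$$

**Step 2: reduction to two variables.** We have $\theta\ge m$ and, by Jensen's inequality, $m_2\ge m^2/2$. Also $m_2\ge m-m^2/p$, because $R(\theta)\ge0$. So (4) gives $G+I\ge\Gamma(m)$, where
$$\Gamma(v)=(y-\rho+L)v+\max\Big\{\frac{v^2}2,\ v-\frac{v^2}p\Big\}-Lyp+d(y)-q\,d(y+v).$$
The two entries of the maximum agree at $v_1=2p/(2+p)\ge2p/3$. For $v>v_1$ the first is larger. Since $|d'|\le c-\epsilon<0.3$, for such $v$ we have
$$\Gamma'(v)=g(y+v)+p\,d'(y+v)\ge Lv-0.3p>0 .$$
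Hence $G+I\ge\Gamma(v)$ with $v=\min(m,v_1)$.

Lemma 6 gives $m\ge\mu(p)$, and Lemma 5 gives $v_1\ge\mu(p)$. So $\mu(p)\le v\le v_1$. Moreover,
$$\mu(p)\ge Lp,\qquad \mu(p)\ge p-p^2/2 .\tag{13}$$
The first bound holds because $\mu$ is concave. For the second, recall that $F^\circ(t)\le t$. Thus $F^\circ$ cannot reach $p$ before time $p$, and $\mu(p)\ge m^\circ(p)\ge p-p^2/2$.

Put $w=v-Lp$ and $z=w/c$. Maximizing $v_1-Lp$ over $p$ and using $L>\frac9{16}$ gives
$$0\le w\le2(1-\sqrt L)^2<\tfrac18 .$$
Thus $z<0.3$, and $\psi(z)\le z^2/2+z^3/(6(1-z))\le z^2/2+z^3/4$. Lemma 3 now yields
$$G+I\ \ge\ \epsilon Lp+(\tau+\epsilon-L)w-\frac{w^2}p-c\Big(\frac{z^2}2+\frac{z^3}4\Big).\tag{14}$$
The right side is concave in $w\ge0$.

**Step 3: the case $p\ge\frac23$.** By concavity of $\mu$ on $[\frac23,1]$ and (13),
$$w\ge3q\big(\mu(\tfrac23)-\tfrac23L\big)\ge q\big(\tfrac43-2L\big)\ge q/6 .$$
By Lemma 7, $\tau+\epsilon-L>0.69$ and $\epsilon L<0.08$. Each of the two subtracted terms in (14) is at most $1.5w^2$. With (11), we get
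$$G\ge w(0.69-3w)-0.08q .$$
Since $q\le\frac13$, this concave function is nonnegative at $w=q/6$ and at $w=\frac18$. Hence $G\ge0$.

**Step 4: the case $p<\frac23$.** Write $v=p(1-\alpha)$. By (13) and $v\le v_1$, we have $p/(2+p)\le\alpha\le p/2$. Also $w=p(c-\alpha)$, and
$$\frac1p\int_0^pd(r)\,dr=d(0)-\frac{cp}2+\epsilon\,\frac{e^p-1-p}p .$$
Substituting in (12) and (14) gives
$$\frac Gp\ \ge\ \eta\alpha+\alpha(p-\alpha)-\frac{p\alpha^2}{2c}-\epsilon\Big(\frac{e^p-1-p}p-\alpha\Big)-\frac{cp^2}4\Big(1-\frac\alpha c\Big)^3 .$$
The right side is concave in $\alpha$ on this range, so it suffices to check the two endpoints.

We use $\eta>0$, and $(e^p-1-p)/p\le p/2+p^2/5$ for $p\le\frac23$. With $\beta=\alpha/p\le\frac12$ and $r=\alpha/c$, the right side divided by $p^2$ is at least
$$\beta(1-\beta)-\epsilon\Big(\frac15+\frac{1/2-\beta}p\Big)-k(r),\qquad k(r)=\frac r4+0.11(1-r)^3 .$$
The function $k$ is convex on $[0,1]$, with $k(0)=0.11$, $k(0.6)<0.158$ and $k(0.8)<0.201$.

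- At $\alpha=p/2$, we have $\beta=\frac12$ and $r<0.8$. The expression exceeds $0.25-0.028-0.201>0$.
- At $\alpha=p/(2+p)$, we have $\frac38\le\beta\le\frac12$, $(\frac12-\beta)/p\le\frac14$ and $r<0.6$. The expression exceeds $0.234-0.062-0.158>0$.

So $G\ge0$ in all cases. Lemma 2(a) gives $\Delta^*\ge\rho=1/\kappa$.

**Step 5: equality.** For $F^\circ$, Lemma 5 gives $\Delta^\dagger=1$, bounded mean residual life, and the first condition in (5). By (8), $\mathbb E\,d(X)=\epsilon L$. The second expression in (5) is therefore
$$L(1-L)-(\rho-L)L-\epsilon L=0 .$$
Lemma 4 gives $\bar\Delta(\sigma_\delta)\le1/\kappa+O(\delta)$, which completes the proof. ∎

### G. Proof of Corollary 1

The class contains every $s_\theta$, so the upper bound follows from Theorem 2.

Under $F^\circ$, fix $\theta$ and put $v=m^\circ(\theta)$, $a=a(v)$ and $\ell=v/p=1-a$. For $\theta=\infty$, take $v=L$ and $a=c$. Let $\check X$ be the age after a reception and $Z$ the idle time that follows. As in Appendix A, the average AoI is
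$$\frac{\ell+\mathbb E[Z(\check X+\ell)+Z^2/2]}{\ell+\mathbb EZ}.$$
Let $\lambda=1-a^3/(6v)$. Minimizing pointwise over $Z\ge0$ shows that the numerator minus $\lambda$ times the denominator is at least
$$\ell(1-\lambda)-\tfrac12\mathbb E\big[((a-\check X)^+)^2\big]\ \ge\ \frac{a^3}{6p}-\frac1p\int_0^a\mathbb E(t-X)^+dt\ \ge\ 0 .$$
The last step uses $\mathbb E(t-X)^+\le t^2/2$. So the average AoI is at least $\lambda$.

By (7), both $a(v)$ and $a(v)/v$ are increasing. Hence $\lambda\ge1-c^3/(6L)>0.976$. Since $\Delta^*<0.868$, the ratio exceeds $1.12$. ∎

### H. Proof of Theorem 3

Take $h(y)=\ell y$ and $\rho=\ell+a=\bar\Delta(s_\theta)$. Then (2) becomes
$$G(y,t)=y\big(m(t)-\ell F(t)\big)+m_2(t)-a\,m(t),$$
and $G(y,\theta)=0$ for all $y$. The stated conditions say exactly that $G\ge0$ for all $y\ge x_{\min}$ and $t>0$. They are therefore sufficient, by Lemma 2(a).

Suppose they fail for some $t$. Since $G(\cdot,t)$ is affine, there is $\xi>0$ such that $G(\cdot,t)\le-\xi$ on a set $V$ of the form $[x_{\min},x_{\min}+\xi]$ or $[y_1,\infty)$. Modify $s_\theta$ to use threshold $t$ whenever the age is in $V$ and the preceding attempt used $\theta$.

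In the first case, one reception with a short service time brings the age into $V$. In the second, $\lceil y_1/\theta\rceil$ consecutive preemptions do so. These events have positive probability because $0<F(\theta)<1$. Hence there are $k$ and $\pi>0$ such that any $k$ consecutive attempts include a modified one with conditional probability at least $\pi$.

Each attempt lasts at most $b=\max(\theta,t)$, so at least $u/b$ attempts start before time $u$. Summing the expected increments of $M$ as in Appendix B gives
$$\mathbb E\int_0^u\Delta(r)\,dr\le\rho(u+b)+h(y_0)-\xi\pi\lfloor u/(bk)\rfloor .$$
Thus $\Delta^*<\rho$. ∎
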